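# The Price of the Oracle Property and Its Removal in the Interaction ANOVA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures that select factors and collapse their levels are usually justified by the oracle property. In a model of fixed dimension, that property is known to make the worst-case risk diverge relative to least squares. This paper determines the price in Gaussian linear models under total squared error loss, and shows that heredity can remove it. The method, called residual stretching, applies to any selection procedure. The residuals of the selected fit are slightly enlarged, and the procedure is run again to see whether it repeats its choice.

Suppose the variance is known and the procedure itself rarely errs. To leading order, the excess risk needed to identify the model with probability $1-\alpha$ is then the largest amount by which the upper $\alpha$ quantile of $\chi^2_k$ exceeds $2k$, where $k$ counts the constraints in a candidate model. The number of candidates plays no role. For a balanced interaction ANOVA model with known variance or with replication, we construct an estimator whose risk is below that of least squares at every parameter value, provided each level occurs in at least five cells. As this number of cells grows, the estimator identifies the structure wherever the original procedure does. Without such growth, consistent identification of all well-separated tables and dominance are incompatible.

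# 1 Introduction

Consider a factorial experiment analyzed with the aim of learning which levels of each factor can be treated as equal. The CAS-ANOVA procedure of Bondell and Reich (2009) collapses levels in an additive model. The GASH-ANOVA procedure of Post and Bondell (2013) allows interactions and imposes a heredity constraint, under which two levels collapse only when their main effects and all of their interactions agree. More recent methods include those of Stokell, Shah and Tibshirani (2021) and Behdin et al. (2026). The standard justification for such methods is the oracle property (Fan and Li, 2001), meaning that the fit behaves like least squares on the true structure.

There is a serious objection to this justification. Leeb and Pötscher (2008) showed that, in fixed dimension, an estimator that consistently finds the zero parameters has a maximal risk that diverges relative to least squares. Yang (2005) proved a related conflict between consistent selection and minimax estimation. An analyst who collapses levels therefore seems to risk doing far worse than one who fits the full model. The questions addressed here are how large this price must be and when it can be avoided.

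For a single submodel much is known. The positive-part James–Stein estimator can land exactly in the submodel while dominating least squares (Sclove, Morris and Radhakrishnan, 1972), and Bickel (1984) studied the trade between risk on a submodel and maximal risk. For many submodels, the minimax multiple shrinkage estimator of George (1986) averages over them and does not select. Zhou and Hwang (2005) and Maruyama (2014) give particular minimax estimators that set orthogonal coordinates to zero. Yüzbaşı (2026) shrinks toward a model chosen on a separate sample. The difficulty with selecting on the same data is that the fit jumps between models, and the jumps add a search cost to the risk (Tibshirani, 2015). To our knowledge, no earlier result makes an arbitrary selection procedure minimax while preserving its consistency.

This paper gives three results.

1. One additional run of any selection procedure yields an exponential bound on the loss of the selected fit. The bound holds at every parameter value and has no multiplicity correction.
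2. With known variance, the price of the oracle property is determined up to a lower order term, for every finite family of linear models.
3. In the balanced interaction model, the price can be made exactly zero. Under heredity, collapsing two levels imposes one constraint for every cell in which a level occurs. Consistent identification of all well-separated tables is compatible with dominance if and only if this number diverges. For an $a\times b$ table, the condition is $\min(a,b)\to\infty$.

Under a mild bound on the signal size, exact dominance and the oracle property can also be combined in general regression problems in which the true model imposes many constraints.

Perturbing the data to assess a selection procedure goes back at least to Breiman (1992) and Ye (1998). Probability bounds on the difference between two losses were developed, mainly for affine estimators, by Trippe, Deshpande and Broderick (2023). The new device here is a deterministic perturbation that is one-to-one on the event where the selection is repeated.

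Section 2 gives notation and reviews heredity. Section 3 introduces the method, and section 4 states its properties. Computation is treated in section 5, and section 6 is a discussion. All proofs are in the appendix.

# 2 Notation and Heredity

## 2.1 Notation

Let $Y\sim N(\theta,\sigma^2I_p)$ be the least squares estimate in orthonormal coordinates. Every full rank Gaussian linear model with prediction loss has this form. The *excess risk* of an estimator $\delta$ is

$$\mathcal E(\delta)=\sup_\theta E\|\delta-\theta\|^2/\sigma^2-p .$$

Since $Y$ is minimax, $\mathcal E(\delta)\ge0$. Equality means that $\delta$ is never worse than least squares.

Let $\mathcal M$ be a finite family of linear subspaces that includes $\mathbb R^p$. Write $P_M$ for the projection onto $M$, and $k(M)=p-\dim M$ for the number of constraints in $M$.

A *selector* is any measurable rule $\hat M(Y)\in\mathcal M$. It may also use auxiliary data $U$ independent of $Y$, such as within-cell residuals or random numbers. We hold $U$ fixed whenever the selector is rerun. When $\theta\in M$ and $M$ is regarded as the true model, the oracle estimator is $P_MY$ and the error of the selector is

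$$\varepsilon=P_\theta(\hat M\ne M).$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2.2 The Interaction Model

Take a balanced layout with $d$ factors, where factor $j$ has $a_j\ge2$ levels. Here $Y$ is the table of the $p=\prod_ja_j$ cell averages, and $\sigma^2$ is the variance of one average. Each level of factor $j$ indexes a *slice* of $b_j=p/a_j$ cells.

Under the heredity constraint, two levels collapse exactly when their slices of $\theta$ are equal. A structure $M$ is therefore given by a partition of the levels of each factor $j$ into some number $a_j'$ of groups. Its dimension is $\prod_ja_j'$, and factor $j$ is removed when $a_j'=1$. The structure of a table is the smallest $M$ containing it. Every structure other than the full model has

$$k(M)\ge k_*=\min_jb_j ,$$

and this bound is attained. With two factors, $k_*=\min(a_1,a_2)$.

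## 2.3 No Heredity

If a single main effect difference may be set to zero on its own, as in the No Heredity method considered by Post and Bondell (2013), the family contains models with $k=1$. This is so however large the table is.

# 3 Residual Stretching

## 3.1 Method

Run the selector to obtain $M=\hat M(Y)$, and put $k=k(M)$ and $r=Y-P_MY$. For a number $\eta>0$ that may depend on $M$, form the stretched data

$$Y^\eta=Y+\eta r .$$

Call the selection *stable* if $k\ge1$ and $\hat M(Y^\eta)=M$.

Suppose first that $\sigma$ is known. Let $q_k$ be the upper $\alpha$ quantile of $\chi^2_k$, and take $\eta=\eta_k=1/(4\sqrt{q_k+k})$. The residual stretching estimator is

$$\delta_\alpha=\begin{cases}P_MY&\text{if the selection is stable and }\|r\|^2\le\sigma^2q_k,\\ Y&\text{otherwise.}\end{cases}$$

## 3.2 Exact Dominance and Unknown Variance

For exact dominance, a small amount of shrinkage is applied whenever the selected fit is not used. Let $S$ be a function of $U$ with $\nu S^2/\sigma^2\sim\chi^2_\nu$ and $\nu\ge p$. Two replicates per cell suffice. If $\sigma$ is known, set $S=\sigma$ and $\nu=\infty$.

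The shrinkage is described by a vector field $h$ and a function $V$ with values in $(0,1]$. For a general linear model with $p\ge3$, we use the *James–Stein pair*

$$h(y)=-\frac{3y}{p+\|y\|^2},\qquad V(y)=\frac p{p+\|y\|^2}.$$

For the interaction model with $k_*\ge5$, each slice is shrunk toward the others. Fix a factor $j$ with slices $y_1,\dots,y_a\in\mathbb R^b$. For $l\ne i$, set

$$\rho_{il}=\Big(1+\frac{\|y_i-y_l\|^2}b\Big)^{1/2},\qquad w_{il}=\frac{\rho_{il}^{-5/2}}{\sum_{m\ne i}\rho_{im}^{-5/2}},\qquad G=\sum_i\sum_{l\ne i}\frac{w_{il}}{\rho_{il}^2},$$

$$h^{(j)}_i(y)=\frac{20}{b(56+G)}\sum_{l\ne i}w_{il}\frac{y_l-y_i}{\rho_{il}^2},\qquad V^{(j)}(y)=\frac G{56+G}.$$

The *ANOVA pair* $(h,V)$ is the average of $(h^{(j)},V^{(j)})$ over the $d$ factors. Apart from normalization, this is multiple shrinkage in the sense of George (1986), with the other slices as targets.

Choose complexities $\Lambda_M$ with $\sum_Me^{-\Lambda_M}\le1$. In the interaction model we take $\Lambda_M=\sum_j(a_j\log a_j'+a_j')$. This is valid because at most $(a_j')^{a_j}$ partitions of factor $j$ have $a_j'$ groups.

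For $k\ge1$ and a constant $B$, consider the condition

$$\frac{\|r\|^2}{S^2}\le(2-4\eta)k-\frac{B(\Lambda+\ell)}\eta,\qquad \ell=\log\frac{2k}{\min\{V(Y/S),\,V(Y^\eta/S)\}}. \tag{1}$$

The selected model is *accepted* if it passes either of two tests.

* **Test 1.** With $\eta=1/(4\sqrt k)$ and $\Lambda=0$, the selection is stable and (1) holds.
* **Test 2.** With $\eta=1/8$ and $\Lambda=\Lambda_M$, condition (1) holds.

Test 1 preserves the oracle property. Test 2 retains a simple model that fits well even when its selection is unstable. For a constant $t>0$, define

$$\delta^+=\begin{cases}P_MY&\text{if }M\text{ is accepted},\\ Y+tS\,h(Y/S)&\text{otherwise.}\end{cases}$$

# 4 Theoretical Properties

Define the change in loss caused by using the selected fit, and an observable counterpart, by

$$H=\frac{\|P_{\hat M}Y-\theta\|^2-\|Y-\theta\|^2}{\sigma^2},\qquad \hat H=(1+\eta)\frac{\|r\|^2}{\sigma^2}-(2-\eta)k .$$

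At $\eta=0$, $\hat H$ is the difference in Mallows' $C_p$ between the two models. That difference is unbiased for a fixed model but can be badly optimistic after a search. The first theorem shows that stability controls the optimism, and that a selector which is usually correct is also usually stable.

**Theorem 1:** *For every family $\mathcal M$ and every selector, the following hold.*

*a) For every $\theta$ and every measurable $\psi\ge0$,*

$$E\big[e^{\eta(H-\hat H)/2}\,\psi(Y^\eta);\ \text{stable}\big]\le E\psi(Y).$$

*In particular, $P(\text{stable},\ H>\hat H+2x/\eta)\le e^{-x}$ for all $x>0$.*

*b) If $\theta\in M$, $k=k(M)\ge1$ and $\eta\le1/(4\sqrt k)$, then $P(\hat M=M,\ \text{stable})\ge1-3\sqrt\varepsilon$.*

With known $\sigma$, part a) gives a confidence ball after selection. Let $\chi^2_{p,\beta}$ denote the upper $\beta$ quantile. If the selection is unstable, use the usual ball around $Y$ with squared radius $\sigma^2\chi^2_{p,\beta}$. If it is stable, center the ball at $P_{\hat M}Y$ and add $\sigma^2\{\hat H+2\eta^{-1}\log(1/\beta)\}$ to the squared radius. The coverage is at least $1-2\beta$ at every $\theta$.

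When the true model is stably selected with $\eta=1/(4\sqrt k)$, the squared radius is $\sigma^2\{\dim M+O_P(\sqrt p)\}$. The remainder has the order that Li (1989) showed to be unavoidable. In contrast to the construction of Baraud (2004), the error level is not divided among the models.

The next theorem gives the price of the oracle property. Let

$$\Pi(\alpha)=\max_{M\in\mathcal M,\ M\ne\mathbb R^p}\big\{q_{k(M)}-2k(M)\big\}_+ .$$

Say that $\delta$ *finds $M$ with error $\alpha$* if $P_\theta(\delta\notin M)\le\alpha$ on a subset of $M$ that contains arbitrarily large balls of $M$. This is a weak requirement. In the interaction model, it is met by any estimator that has error at most $\alpha$ on all tables whose distinct slices are sufficiently far apart.

**Theorem 2:** *Let $\sigma$ be known and let $L=\log(1/\alpha)\ge2$.*

*a) For every selector,*

$$\mathcal E(\delta_\alpha)\le\Pi(\alpha)+C\sqrt L\log L ,$$

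*and $P_\theta(\delta_\alpha=P_MY)\ge1-\alpha-3\sqrt\varepsilon$ whenever $\theta\in M$.*

*b) Every estimator $\delta$, possibly randomized, that finds each $M\in\mathcal M$ with error $\alpha$ satisfies*

$$\mathcal E(\delta)\ge\Pi(\alpha)-C\sqrt L\log L .$$

Without heredity, the models with $k=1$ force a price of at least $(2-o(1))\log(1/\alpha)$ as $\alpha\to0$, whatever the size of the table. With heredity, $\Pi(\alpha)=0$ once $k_*$ is large enough. The next theorem removes the remainder as well.

**Theorem 3:** *Let $\sigma$ be known or let $\nu\ge p$. There are absolute constants $t$ and $B$ such that the following hold for every selector.*

*a) With either shrinkage pair, $E\|\delta^+-\theta\|^2<p\sigma^2$ for all $\theta$ and $\sigma$.*

*b) In the balanced interaction model with $k_*\ge5$ and the ANOVA pair, if $\theta\in M$ and $k=k(M)\ge1$, then*

$$P_\theta(\delta^+\ne P_MY)\le3\sqrt\varepsilon+P\Big(F_{k,\nu}>2-\frac{C\log k}{\sqrt k}\Big).$$

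*When the full model is selected, $\delta^+$ almost surely collapses no levels, and $\|\delta^+-Y\|\le CS/\sqrt{k_*}$.*

*c) In the same model and with the same pair, for every $\theta$,*

$$E\|\delta^+-\theta\|^2\le C\,E\big\{\|P_{\hat M}Y-\theta\|^2+\sigma^2(\dim\hat M+\Lambda_{\hat M})\big\}.$$

*d) For arbitrary families and the James–Stein pair, $P_\theta(\delta^+=P_MY)\to1$ along any sequence of problems with $\theta\in M$, $\varepsilon\to0$, $k(M)\to\infty$ and $\log\{1+\|\theta\|^2/(p\sigma^2)\}=o(\sqrt{k(M)})$.*

Part b) needs no separation beyond what the selector itself needs. It places no restriction on the number of factors, the relative numbers of levels, or the size of the effects.

Part c) shows that the estimator also keeps the selector's gains when the structure cannot be identified exactly. For two factors, $\dim M+\Lambda_M$ has the order $a_1'a_2'+a_1\log a_1'+a_2\log a_2'$, which is the minimax rate of Gao et al. (2016). Part d) applies, for example, to variable selection by SCAD or the adaptive LASSO wherever these are consistent.

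**Corollary 1:** *Consider a sequence of balanced interaction models with $\sigma$ known or $\nu\ge p$. Let $\Theta$ consist of the tables in which any two slices of the same factor are equal or at distance at least $\Delta\sigma$, where $\Delta$ may vary along the sequence. Suppose that some selector is uniformly consistent on $\Theta$.*

*a) There are estimators with $\mathcal E(\delta)=0$ whose structure is correct with probability tending to one uniformly on $\Theta$ if and only if $k_*\to\infty$. If $k_*$ is bounded, every uniformly consistent sequence of estimators has $\mathcal E(\delta)\to\infty$.*

*b) Let $\sigma$ be known and let $\kappa=(1-\log2)/2$. As $k=k(M)\to\infty$, an estimator with $\mathcal E(\delta)=0$ can find $M$ only with error at least $\exp\{-\kappa k-O(\sqrt{k\log k})\}$. The estimator $\delta^+$ has error at most $3\sqrt\varepsilon+\exp\{-\kappa k+O(\sqrt k\log k)\}$.*

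Thus, to first order, an error probability $\alpha$ costs nothing exactly when the structure imposes at least $\kappa^{-1}\log(1/\alpha)\approx6.52\log(1/\alpha)$ constraints.

# 5 Computation and Tuning

The method needs two runs of the selector. For the second run, the appropriate entry of $\eta r$ is added to every observation in each cell, which leaves the within-cell residuals unchanged. Adaptive weights and tuning by BIC are part of the selector and must be recomputed. The ANOVA pair takes $O(p\sum_ja_j)$ further operations.

The estimator $\delta_\alpha$ and the confidence ball have explicit constants. The leading term $\Pi(\alpha)$ vanishes for $\alpha=0.05$ once $k_*\ge8$, although the bound on the remainder is not small at that size. The constants $t$ and $B$ from our proof are very conservative. Dominance holds for every $k_*\ge5$, but the bound in Theorem 3 b) is informative only for large $k$.

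# 6 Discussion

Heredity was introduced into level collapsing to make the fitted model interpretable. The results above give it a decision-theoretic role as well. The worst-case cost of identifying a model is governed by how many constraints the model imposes, and heredity makes that number large for every collapse in a large table. Any consistent procedure can then be converted into one that also dominates least squares. This agrees with Leeb and Pötscher (2008), whose setting has bounded $k$.

The conclusions concern Gaussian errors and the total loss over the table. They do not assert dominance for each individual contrast, or uniform validity of the usual intervals in the collapsed model. Sharper constants for moderate tables and extensions to other error distributions remain open.

# 7 Appendix

By rescaling, take $\sigma=1$, and write $Z=Y-\theta$. We use the elementary inequality

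$$x_+\le\eta^{-1}e^{\eta x/2} \tag{2}$$

and two published facts.

First, a chi-square variable with noncentrality $s^2\ge0$ satisfies, for $x>0$,

$$P\big\{\chi^2_k(s^2)\ge k+s^2+2\sqrt{(k+2s^2)x}+2x\big\}\le e^{-x} \tag{3}$$

(Birgé, 2001, Lemma 8.1).

Second, if $g$ is a smooth bounded vector field with bounded derivative, evaluated at $Y$, then

$$E\langle g,Z\rangle=E\operatorname{div}g,\qquad E(\langle g,Z\rangle-\operatorname{div}g)^2=E\|g\|^2+E\operatorname{tr}\{(\nabla g)^2\} \tag{4}$$

(Stein, 1981; Bellec and Zhang, 2021).

### Proof of Theorem 1

**Proof of a):** Condition on $U$, and let $\phi_\theta$ be the density of $Y$. For each $M$, the linear map $T_My=y+\eta(y-P_My)$ has determinant $(1+\eta)^k$. On $\{\hat M=M\}$ we have $H=\|r\|^2-2\langle r,y-\theta\rangle$. Since $\log(1+\eta)\ge\eta-\eta^2/2$,

$$(1+\eta)^k\frac{\phi_\theta(T_My)}{\phi_\theta(y)}=(1+\eta)^ke^{\eta\{H-(1+\eta)\|r\|^2\}/2}\ge e^{\eta(H-\hat H)/2}.$$

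For any measurable $D_M\subset\{\hat M=M\}$, a change of variables therefore gives

$$E\big[e^{\eta(H-\hat H)/2}\psi(Y^\eta);\,Y\in D_M\big]\le\int_{T_M(D_M)}\psi\,\phi_\theta . \tag{5}$$

Let $D_M$ be the set on which $M$ is stably selected. Then $T_M(D_M)\subset\{\hat M=M\}$, so these images are disjoint. Summing (5) over $M$ proves the first claim, and Markov's inequality gives the second.

Taking instead $D_M=\{\hat M=M\}$ and summing with weights $e^{-\Lambda_M}$ gives a bound needed later:

$$E\big[e^{\eta(H-\hat H)/2-\Lambda_{\hat M}}\psi(Y^\eta)\big]\le E\psi(Y). \tag{6}$$

**Proof of b):** For $\theta\in M$, the law of $T_MY$ differs from that of $Y$ only in that $k$ centered coordinates have variance $1+u$. Here $u=\eta(2+\eta)$ satisfies $u^2\le1/(3k)$. The likelihood ratio has second moment $(1-u^2)^{-k/2}\le(3/2)^{1/2}$. By the Cauchy–Schwarz inequality, $P\{\hat M(T_MY)\ne M\}\le2\sqrt\varepsilon$. Adding $P\{\hat M(Y)\ne M\}=\varepsilon\le\sqrt\varepsilon$ completes the proof. ∎

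### Proof of Theorem 2

**Proof of a):** The probability statement follows from Theorem 1 b), because $\|Y-P_MY\|^2\sim\chi^2_k$. It is immediate when $M=\mathbb R^p$.

For the risk, let

$$b_0=\max_k\big\{q_k-2k+\eta_k(q_k+k)+2\eta_k^{-1}\log\eta_k^{-1}\big\}_+ ,$$

where the maximum is over the positive values of $k(M)$. Whenever the selected fit is used, $\hat H+2\eta^{-1}\log\eta^{-1}\le b_0$. On that event, (2) gives $(H-b_0)_+\le e^{\eta(H-\hat H)/2}$. Hence $\mathcal E(\delta_\alpha)\le b_0+1$ by Theorem 1 a).

By (3), $q_k\le k+2\sqrt{kL}+2L$. The expression in braces is therefore negative for $k\ge C_1L$, where $C_1$ is a large absolute constant. For all other $k$ we have $q_k+k\le CL$. Thus $b_0\le\Pi(\alpha)+C\sqrt L\log L$.

**Proof of b):** Suppose that $\delta$ finds $M$ with error $\alpha\in(0,1)$ and that $q=q_k>2k$. We show that

$$\mathcal E(\delta)\ge q-2k-5\sqrt{q\log q}. \tag{7}$$

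This suffices, because $\mathcal E(\delta)\ge0$ and $q>2k$ implies $q\le CL$.

Put $s^2=q-k-2\sqrt{2q\log q}-2\log q$. If this is not positive, (7) is trivial. Otherwise, choose a cube of half-width $R$ in $M$ on which $P_\theta(\delta\notin M)\le\alpha$. Measured from the center of the cube, give the coordinates of $P_M\theta$ independent priors with density $R^{-1}\cos^2\{\pi u/(2R)\}$ on $[-R,R]$. Each prior has Fisher information $I=\pi^2/R^2$. Independently, let $\theta-P_M\theta$ be uniform on the sphere of radius $s$ in $M^\perp$.

By the van Trees inequality (Gill and Levit, 1995), each coordinate in $M$ has Bayes risk at least $1/(1+I)$.

Now compare the marginal law of $Y$ with the law obtained when the radius is zero. The event $\{\delta\notin M\}$ is a test of the latter with size at most $\alpha$. The likelihood ratio is increasing in $\|Y-P_MY\|$. By the Neyman–Pearson lemma and (3), the power of the test is at most $P\{\chi^2_k(s^2)>q\}\le1/q$.

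When $\delta\in M$, the loss in $M^\perp$ equals $s^2$. The total Bayes risk is therefore at least

$$\frac{p-k}{1+I}+s^2\Big(1-\frac1q\Big).$$

Letting $R\to\infty$ gives $\mathcal E(\delta)\ge s^2-1-k$, which implies (7). ∎

### Properties of the Shrinkage Pairs

**Lemma 1:** *Both pairs are smooth, and for an absolute constant $A\ge1$,*

$$\operatorname{div}h\le-V,\qquad \|h\|^2+(\operatorname{div}h)^2+\|\nabla h\|_F^2\le AV, \tag{8}$$

$$\max(s,1/s)^{-5}\le V(y/s)/V(y)\le\max(s,1/s)^5\quad\text{for }s>0. \tag{9}$$

*The ANOVA pair also satisfies $\|h\|^2\le C/k_*$, and*

$$V(y)\ge c/k^2\quad\text{if }\|y-P_My\|^2\le4k\text{ for a structure with }k=k(M)\ge1. \tag{10}$$

The bound (10) does not depend on the number of levels. Its proof is in the spirit of the many-particle Hardy inequalities of Hoffmann-Ostenhof et al. (2008).

**Proof:** For the James–Stein pair, $\operatorname{div}h\le-3(p-2)/(p+\|y\|^2)$, and the operator norm of $\nabla h$ is at most $3/(p+\|y\|^2)$. Both (8) and (9) follow directly.

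For the ANOVA pair, convexity reduces (8) and (9) to a single factor. Put $x_i=y_i/\sqrt b$ and $\gamma=5/2$. Taking derivatives in $x$, define

$$u_i=\sum_{l\ne i}\rho_{il}^{-\gamma},\qquad f_i=\nabla_i\log u_i,\qquad G_i=\sum_{l\ne i}w_{il}\rho_{il}^{-2},\qquad \zeta=\frac1{56+G}.$$

Then $h^{(j)}(y)=8b^{-1/2}(\zeta f)(x)$, $V^{(j)}=\zeta G$ and $\|f_i\|\le\gamma G_i^{1/2}\le\gamma$.

The Laplacian of $\rho_{il}^{-\gamma}$ in $x_i$ is at most $-\gamma(b-\gamma-2)\rho_{il}^{-\gamma-2}$. As $b\ge5$, this gives

$$\operatorname{div}_if_i\le-bG_i/4 .$$

For a direction $z=(z_1,\dots,z_a)$, write $|z|_\infty=\max_i\|z_i\|$. We have $|\partial_z\log\rho_{il}|\le2|z|_\infty/\rho_{il}$ and $\rho_{il}\ge1$. Differentiating $G_i$ and $f_i=\gamma\sum_lw_{il}(x_l-x_i)/\rho_{il}^2$, and using $(\sum_lw_{il}/\rho_{il})^2\le G_i$, we obtain

$$|\partial_zG_i|\le14|z|_\infty G_i,\qquad \|\partial_zf_i\|\le C|z|_\infty G_i .$$

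Consequently,

$$\operatorname{div}(\zeta f)=\zeta\operatorname{div}f-\zeta^2\partial_fG\le-\frac b4\zeta G+35\zeta^2G\le-\frac b8\zeta G .$$

This is the first part of (8). Each $\nabla f_i$ has rank at most $b$, so the same derivative bounds give

$$\|f\|^2\le CG,\qquad |\operatorname{div}f|\le CbG,\qquad \|\nabla f\|_F^2\le CbG^2,\qquad \|\nabla G\|\le14G .$$

The second part of (8) and the bound $\|h^{(j)}\|^2\le C/b$ follow from the product rule and $\zeta G\le1$. Replacing $y$ by $y/s$ multiplies every $\rho_{il}$ by a factor between $1$ and $1/s$, which proves (9).

For (10), we first show that

$$G\ge c/\rho_*^2,\qquad \rho_*=\min_{i\ne l}\rho_{il}. \tag{11}$$

With $\rho_{ii}=0$, $\rho$ is a metric on the levels. Let $N_i(s)$ count the levels within distance $s$ of level $i$, including $i$ itself. Choose $i$ and $s\ge\rho_*$ to maximize $N_i(s)/s^2$, and call the maximum $\mu$. Then $\mu\ge2/\rho_*^2$, so $N=N_i(s)\ge2$.

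Let $l$ be any of these $N$ levels. At least $N/2$ other levels lie within distance $2s$ of $l$, and they contribute at least $2^{-7/2}\mu s^{-1/2}$ to $u_l$. By maximality, the levels farther than $Ks$ from $l$ contribute at most

$$\int_{Ks}^\infty\gamma v^{-\gamma-1}\mu v^2\,dv=5K^{-1/2}\mu s^{-1/2}.$$

For $K=3200$, at least half of the weight $w_{l\cdot}$ therefore lies within distance $Ks$. Hence $G_l\ge1/(2K^2s^2)$. Summing over the $N$ levels gives $G\ge\mu/(2K^2)$, which proves (11).

Finally, $k=p-\prod_ja_j'\le\sum_j(a_j-a_j')b_j$. Some factor thus has $(a_j-a_j')b_j\ge k/d$. The within-group sum of squares of its slices is at most $\|y-P_My\|^2\le4k$. It is also at least $(a_j-a_j')/2$ times the smallest squared distance between two slices. That squared distance is therefore at most $8db_j$, and $\rho_*^2\le1+8d$ for this factor. By (11), $V\ge c/d^2$. Since $k\ge k_*\ge2^{d-1}\ge d$, (10) follows. ∎

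### Proof of Theorem 3

**Proof of a):** Condition on $U$, so that $S$ is fixed. Put $g(y)=tSh(y/S)$ and $v(y)=V(y/S)$, and let $D=\|\delta^+-\theta\|^2-\|Z\|^2$. Since $2x+x^2\ge-1$, we have in all cases

$$D\le2\langle g,Z\rangle+\|g\|^2+\langle g,Z\rangle^2+(H+1)_+\mathbf 1\{\text{accepted}\}. \tag{12}$$

By (4) and (8), the first three terms have expectation at most

$$\{-2t+3At^2\max(1,S^2)\}\,Ev(Y). \tag{13}$$

To bound the last term, fix one of the two tests, with its values of $\eta$ and $\Lambda$. Let $\mathcal A$ be the event that it is passed, and put

$$J=e^{\eta(H-\hat H)/2-\Lambda},\qquad m=\min\{v(Y),v(Y^\eta)\}=2ke^{-\ell}.$$

Theorem 1 a) for Test 1, or (6) for Test 2, gives $E[Jm;\mathcal A]\le Ev(Y)$. Also $E[m;\mathcal A]\le Ev(Y)$.

Take $B\ge4$. On $\mathcal A$ the right side of (1) lies in $[0,2k]$, and $\ell\ge\log2$. It follows that $\eta^{-1}\le k$ and $2\Lambda/\eta\le k$. Let

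$$\xi=(S^2-1)_+,\qquad W=2p\min(\xi,\xi^2),\qquad X=4W/B .$$

As $\eta\le1/4$, condition (1) gives $\hat H\le3k\xi-\eta k-B(\Lambda+\ell)/\eta$. Moreover, $(3\eta\xi-\eta^2)/2\le2\min(\xi,\xi^2)$. Hence on $\mathcal A$,

$$\eta\hat H/2\le W-B(\Lambda+\ell)/2. \tag{14}$$

There are two cases.

**Case (i):** $\ell\ge X$. By (2) and (14),

$$(H+1)_+\le2kJe^{W-B\ell/2}\le2kJe^{-B\ell/4}\le2^{1-B/4}Jm .$$

**Case (ii):** $\ell<X$. Here $X>\log2$, $S>1$ and $2k\le me^X$. Put

$$x_0=1+(1+\eta)\|r\|^2+2\Lambda/\eta\le5kS^2 .$$

Applying (2) to $H+1-x_0$ gives

$$(H+1)_+\le x_0+\eta^{-1}J\le k(5S^2+J)\le\tfrac12e^X(5S^2m+Jm).$$

Adding the two cases and the two tests, the last term of (12) has expectation at most

$$\big[2^{2-B/4}+6S^2e^X\mathbf 1\{X>\log2\}\big]Ev(Y). \tag{15}$$

Require $t\le1/(24A)$ and $2^{2-B/4}\le t/2$. The coefficient in (13), plus $2^{2-B/4}$, is then at most $-t$ when $S\le2$ and at most $3At^2S^2$ when $S>2$. Use (9) to compare $v$ with $V$, and average over $U$. This gives

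$$ED\le EV(Y)\Big\{-2^{-5}t\,P(\tfrac12\le S\le2)+3At^2ES^7+6E\big[S^7e^X;X>\log2\big]\Big\}.$$

Uniformly in $\nu$, the probability is bounded below and $ES^{14}$ is bounded above. We may therefore fix an absolute $t$ for which the first two terms in braces sum to at most $-ct$.

Since $\nu\ge p$, (3) gives $P(W>32x)\le e^{-x}$. By the Cauchy–Schwarz inequality, the third term tends to zero as $B\to\infty$, uniformly in $\nu$ and $p$. A sufficiently large absolute $B$ thus gives $ED<0$.

**Proof of b):** Suppose that $\|r\|^2\le2kS^2$. For either test, both $Y/S$ and $Y^\eta/S$ are within squared distance $4k$ of $M$. By (10),

$$\ell\le C\log k. \tag{16}$$

Condition (1) of Test 1 therefore holds whenever $\|r\|^2/S^2\le2k-C\sqrt k\log k$. For $\theta\in M$ we have $\|Y-P_MY\|^2/(kS^2)\sim F_{k,\nu}$, so Theorem 1 b) gives the stated bound.

If the full model is selected, then $\delta^+=Y+g(Y)$, and Lemma 1 bounds $\|g\|$. The Lipschitz constant of $g$ is at most $t\sqrt A<1$, so $y\mapsto y+g(y)$ is bi-Lipschitz. Hence $Y+g(Y)$ almost surely lies in no proper member of $\mathcal M$.

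**Proof of c):** Since $\dim\hat M\ge1$, part a) settles the case of bounded $p$. Assume that $p$ exceeds a large absolute constant, and put

$$\Gamma=\|P_{\hat M}Y-\theta\|^2+\dim\hat M+\Lambda_{\hat M}.$$

If the model is accepted, the loss is at most $\Gamma$. Otherwise it is at most $2\|Z\|^2+CS^2$.

The event $\Omega=\{\|Z\|^2\le1.1p,\ 0.95\le S^2\le2\}$ fails with probability at most $Ce^{-cp}$. Rejections outside $\Omega$ therefore contribute at most $C$ to the risk.

On $\Omega$, suppose that $\Gamma\le c_1p$ for a small absolute constant $c_1$. Then $k\ge(1-c_1)p$ and

$$\|r\|^2/S^2\le(\|Z\|+\sqrt{c_1p})^2/0.95\le1.3p\le2k .$$

By (16), the right side of (1) in Test 2 is at least $1.5(1-c_1)p-8B(c_1p+C\log p)\ge1.3p$, so the model is accepted. A rejection on $\Omega$ thus implies $\Gamma>c_1p$, and its loss is at most $Cp\le C\Gamma$.

**Proof of d):** For the true model and the James–Stein pair,

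$$\ell\le\log k+\log(1+\|\theta\|^2/p)+O_P(1)=o_P(\sqrt k).$$

The right side of (1) in Test 1 is thus $\{2-o_P(1)\}k$, while its left side is $\{1+o_P(1)\}k$. Theorem 1 b) completes the proof. ∎

### Proof of Corollary 1

**Proof of a):** Suppose that $k_*\to\infty$. The $F$ probability in Theorem 3 b) tends to zero uniformly over $k_*\le k\le\nu$, and $P_MY$ almost surely has structure exactly $M$. Parts a) and b) of Theorem 3 show that $\delta^+$ has the required properties.

Conversely, choose $M$ with $k(M)=k_*$. Large multiples of a table with structure $M$ are centers of arbitrarily large balls of $M$ contained in $\Theta$. A uniformly consistent estimator therefore finds $M$ with error $\alpha\to0$. Along any subsequence with $k_*$ bounded, $q_{k_*}\to\infty$, and (7) gives $\mathcal E(\delta)\to\infty$. This covers unknown variance too, since for fixed $\sigma$ the use of $U$ is a randomization.

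**Proof of b):** If $\mathcal E(\delta)=0$, then (7) gives $q_k\le2k+C\sqrt{k\log k}$. For $|u|\le k/2$,

$$\log P(\chi^2_k>2k+u)=-\kappa k+O(|u|+\log k).$$

The upper estimate is Chernoff's bound. The lower estimate follows by integrating the density over an interval of length one and applying Stirling's formula. This proves the lower bound on the error, and together with Theorem 3 b) it proves the upper bound. ∎
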